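\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Kesten--Stigum bound is tight on every\\ disassortative hypertree of arity three or four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-12mm}

\begin{abstract}
We prove a strong data processing inequality that settles reconstruction for disassortative binary broadcasting, including proper $2$-colorings, on every locally finite hypertree with hyperedges of size $3$ or $4$. Reconstruction is possible exactly when an associated electrical network is transient. Hyperedges of size $5$ are also allowed if their strength satisfies $\lambda\ge-1/30$. The proof can be checked by hand.
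\end{abstract}

Let $P$ be a binary memoryless symmetric (BMS) channel with a uniform input in $\{\pm1\}$, and let $\theta_P$ be the conditional mean of the input given the output. This note is about the quantity
\[
\Phi(P):=-\ln\E\big[(1-\theta_P^2)(1+0.16\,\theta_P^2)\big]\in[0,\infty]\,.
\]
Write $P\star Q$ for the channel that sends one input through both $P$ and $Q$ independently. Call a channel $B:\{\pm1\}\to\{\pm1\}^n$ \emph{$a$-bounded} if $B(\tau|-)=B(-\tau|+)$ and $|\E[\prod_{i\in S}\tau_i\mid+]|\le a$ for every nonempty $S\subseteq[n]$. Set
\[
a_2:=\tfrac13\,,\qquad a_3:=\tfrac17\,,\qquad a_4:=\tfrac1{30}\,,\qquad\delta:=\tfrac1{25000}\,.
\]
Expressions such as $s/(1+\delta s)$ are extended to $s=\infty$ by continuity.

\begin{theorem}\label{thm:main}
Let $P,Q,P_1,\dots,P_n$ be BMS channels.
\begin{enumerate}
\item[(a)] $\Phi(P\star Q)\le\Phi(P)+\Phi(Q)$.
\item[(b)] If $n\in\{2,3,4\}$ and $B$ is $a$-bounded with $a\le a_n$, then
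\[
\Phi\big((P_1\times\dots\times P_n)\circ B\big)\le a^2\sum_{i\in[n]}\frac{\Phi(P_i)}{1+\delta\,\Phi(P_i)}\,.
\]
\end{enumerate}
\end{theorem}

Before proving Theorem~\ref{thm:main}, we apply it to broadcasting on hypertrees~\cite{GP23}. In this model the root $\rho$ of a hypertree gets a uniform label $\sigma_\rho\in\{\pm1\}$. A hyperedge $e$ of size $r$ consists of a parent and $r-1$ children. Given the parent's label $\sigma$, the children's labels $\tau$ are drawn from
\[
B_{r,\lambda}(\tau|\sigma):=\frac{1-\lambda}{2^{r-1}}+\lambda\,\mathbf 1\{\tau_1=\dots=\tau_{r-1}=\sigma\}\,.
\]
This channel is $|\lambda|$-bounded. We let $(r,\lambda)=(r_e,\lambda_e)$ depend on $e$, and call the pair \emph{admissible} if
\[
r\in\{3,4,5\}\qquad\text{and}\qquad-a_{r-1}\le\lambda<0\,.
\]
For $r=3,4$ this is the entire disassortative range. Its endpoint forbids monochromatic hyperedges, so the labels form a uniform proper $2$-coloring.

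Turn the hypertree into an electrical network by joining each vertex $v\ne\rho$ to its parent with conductance $\prod_e\lambda_e^2$, where $e$ runs over the hyperedges between $\rho$ and $v$.

\begin{theorem}\label{thm:tree}
Take a finite hypertree with admissible parameters and a set $W$ of its vertices. Let $C$ be the effective conductance between $\rho$ and $W$. Then
\[
\frac{C}{1+C}\le\E\big[\E[\sigma_\rho\mid\sigma_W]^2\big]\le30000\,C\,.
\]
\end{theorem}
\begin{proof}
For a child $v'$ of $v$, let $\lambda_{v'}$ be the strength of the hyperedge containing both. By the series and parallel laws, $C=C_\rho$, where $C_v=\infty$ for $v\in W$ and otherwise
\begin{equation}\label{eq:rec}
C_v=\sum_{v'\text{ child of }v}\lambda_{v'}^2\,\frac{C_{v'}}{1+C_{v'}}\,.
\end{equation}
Let $M_v$ be the channel from $\sigma_v$ to the labels of $W$ in the subtree of $v$. For $v\notin W$, it is the $\star$-product of the channels $(M_{v_1}\times\dots\times M_{v_{r_e-1}})\circ B_{r_e,\lambda_e}$ over the hyperedges $e=\{v,v_1,\dots,v_{r_e-1}\}$ below $v$. Theorem~\ref{thm:main} and induction from the leaves give $\delta\,\Phi(M_v)\le C_v$. The upper bound follows because $\Phi(P)\ge0.84\,\E\theta_P^2$.

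The lower bound uses a linear estimator, as in~\cite{EKPS00}. Whenever $C_v>0$, we build $S_v$ with $\E[S_v|\sigma_v]=\sigma_v$ and $\E(S_v-\sigma_v)^2\le1/C_v$. For $v\in W$ take $S_v=\sigma_v$. Otherwise take $S_v=\sum_{v'}p_{v'}S_{v'}/\lambda_{v'}$, where $p_{v'}$ is the term of $v'$ in~\eqref{eq:rec} divided by $C_v$. Given $\sigma_v$, two children in the same hyperedge have covariance $\lambda_e-\lambda_e^2<0$, and different hyperedges are independent. So
\[
\E(S_v-\sigma_v)^2\le\sum_{v':\,C_{v'}>0}\frac{p_{v'}^2}{\lambda_{v'}^2}\Big(1+\frac1{C_{v'}}\Big)=\frac1{C_v}\,.
\]
By Cauchy--Schwarz, $\E[\E[\sigma_\rho|\sigma_W]^2]\ge\E[\sigma_\rho S_\rho]^2/\E S_\rho^2\ge C/(1+C)$.
\end{proof}

Let $I_\ell:=\E[\E[\sigma_\rho|\sigma_W]^2]$, where $W$ is the set of vertices at depth $\ell$. If the hypertree is random, it is observed as well. \emph{Reconstruction} is possible if $\lim_\ell I_\ell>0$.

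\begin{corollary}\label{cor:threshold}
On a locally finite hypertree with admissible parameters, reconstruction is possible if and only if the network is transient.

In particular, fix an admissible $(r,\lambda)$, and let each vertex have an i.i.d.\ number of downward hyperedges, with any law of finite mean $d$. Then reconstruction is possible if and only if the Kesten--Stigum condition $s:=(r-1)d\lambda^2>1$ holds. If $s\le1$ then $I_\ell\le30000/\ell$, and if $s>1$ then $\lim_\ell I_\ell\le30000\,(s-1)$.
\end{corollary}
\begin{proof}
Transience means that the effective conductance to depth $\ell$ has a positive limit, so the first claim is Theorem~\ref{thm:tree}. In the random case, let $\bar C_\ell$ be the mean of this conductance. Jensen's inequality in~\eqref{eq:rec} gives $\bar C_1=s$ and $\bar C_{\ell+1}\le s\bar C_\ell/(1+\bar C_\ell)$, which implies both upper bounds. If $s>1$, the parent--child tree is a Galton--Watson tree with mean offspring greater than $\lambda^{-2}$. With conductance $\lambda^{2\ell}$ at depth $\ell$, such a tree is almost surely transient on survival~\cite{Lyo90}.
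\end{proof}

For example, uniform proper $2$-colorings of the $\Delta$-regular $4$-uniform hypertree are reconstructible exactly when $\Delta\ge18$. In the $3$-uniform case the condition is $\Delta\ge6$.

The bound also applies to planted not-all-equal satisfiability on a fixed $r$-uniform hypergraph. Draw a uniform assignment $X$. Independently for each hyperedge, draw the signs of its literals, with weight $\gamma\in[0,1)$ if the literals are all equal under $X$ and weight $1$ otherwise. Let $Y$ be the resulting formula, and let $\lambda=-(1-\gamma)/(2^{r-1}-1+\gamma)$.

\begin{corollary}
Suppose $r\in\{3,4\}$, all degrees are at most $\Delta$ for some $\Delta\ge2$, and $(r-1)(\Delta-1)\lambda^2\le1$. Suppose the hyperedges that contain a vertex at distance less than $\ell$ from $v$ form a hypertree, where $\ell\ge1$. Then $\E[\E[X_vX_{v'}|Y]^2]\le60000/\ell$ for every $v'$ at distance at least $\ell$ from $v$.
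\end{corollary}
\begin{proof}
Reveal $X$ at all vertices at distance at least $\ell$ from $v$; this can only increase the left side. On a hypertree, the signs of the literals can be removed by negating variables, which leaves the broadcast model rooted at $v$. By~\eqref{eq:rec}, its conductance to depth $\ell$ is at most $\frac{\Delta}{\Delta-1}\cdot\frac1\ell\le\frac2\ell$.
\end{proof}

Inequalities of the type in Theorem~\ref{thm:main}(b) were introduced by Gu and Polyanskiy~\cite{GP23}. Using symmetric KL information, and Marwaha's inequality~\cite{Mar23} when $r=4$, they showed that the Kesten--Stigum bound is tight for $r=3,4$, $\lambda\ge0$, and every offspring law. Corollary~\ref{cor:threshold} removes the sign condition from their result.

For $\lambda<0$, Gu and Pandey~\cite{GP24} proved tightness for $r\le6$ on regular and Poisson hypertrees of large degree. They also showed that it fails for $r=5$ near $\lambda=-1/15$, so some restriction at $r=5$ is necessary; we have not optimized ours. The closest work is by Gu~\cite{Gu26}, who proved tightness on Poisson hypertrees for $r=3,4$ and all $\lambda$, and for $r=5$ and $\lambda\ge-1/18$. The Poisson case of the threshold in Corollary~\ref{cor:threshold} is therefore his. For $r=4,5$ his proof relies on a computer-assisted analysis of the recursion for that offspring law.

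We borrow Gu's idea of paying for a loss at a hyperedge with a second-order gain in the $\star$-product. He takes this gain from the subadditivity of $-\ln\E[1-\theta^2]$. For $B_{4,-1/7}$, neither that quantity nor symmetric KL information contracts at the Kesten--Stigum rate. The extra factor in $\Phi$ repairs this. The passage from a concave recursion to a conductance follows Pemantle and Peres~\cite{PP10}, who treated ordinary trees.

\section{Proof of the main theorem}

Let $\beta:=0.16$ and $L(s):=-\ln(1-s)$. We describe a BMS channel by two moments.

\begin{fact}\label{fact:moments}
Let $x:=\E\theta_P^2$, $w:=\E\theta_P^4$, and $y:=0.84x+0.16w$. Then $x^2\le w\le x$ and $\Phi(P)=L(y)$.
\end{fact}

\begin{fact}[{see \cite[Lemma 6]{GP23}}]\label{fact:mix}
Every BMS channel $P$ is equivalent to the following one: draw $u$ with the law of $\theta_P^2$, independently of the input, reveal $u$, and apply a binary symmetric channel of correlation $\sqrt u$.
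\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\varphi(u):=(1-u)(1+\beta u)=(1+\beta)(1-u)-\beta(1-u)^2$. By Fact~\ref{fact:mix}, it is enough to prove $\E\varphi(\theta^2)\ge\varphi(u)\varphi(v)$ for the $\star$-product of binary symmetric channels of correlations $\sqrt u$ and $\sqrt v$. Put $p:=uv$ and $q:=(1-u)(1-v)$. We may assume $p<1$.

Here $1-\theta^2=q/(1\pm\sqrt p)^2$ with probability $(1\pm\sqrt p)/2$. So
\[
\E\varphi(\theta^2)=\frac{(1+\beta)q}{1-p}-\frac{\beta q^2(1+3p)}{(1-p)^3}\,,\qquad
\varphi(u)\varphi(v)=(1+\beta)(1+\beta p)q-\beta q^2\,.
\]
Since $q\le(1-p)^2$, the difference is
\[
\frac{pq}{1-p}\left((1+\beta)(1-\beta+\beta p)-\frac{\beta q(6-3p+p^2)}{(1-p)^2}\right)\ge\frac{pq}{1-p}\,(1-\beta^2-6\beta)\ge0\,.\qedhere
\]
\end{proof}

For part (b), we reduce to one channel for each $n$. Given $u\in[0,1]^n$, let $t_i:=\epsilon_i\sqrt{u_i}$ with independent uniform signs $\epsilon_i$, and write $t_S:=\prod_{i\in S}t_i$. Define
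\begin{gather*}
N:=\sum_{|S|\text{ odd}}t_S\,,\qquad D:=\sum_{|S|\text{ even},\,S\ne\emptyset}t_S\,,\\
U(u):=\E_\epsilon\left[\frac{0.84\,N^2}{1-a_nD}+\frac{0.16\,a_n^2N^4}{(1-a_nD)^3}\right].
\end{gather*}

\begin{lemma}\label{lem:major}
The function $U$ is a symmetric power series with nonnegative coefficients, convergent on $[0,1]^n$. In the setting of Theorem~\ref{thm:main}(b), the channel $(P_1\times\dots\times P_n)\circ B$ has $y\le a^2\,\E U(u_1,\dots,u_n)$, where the $u_i$ are independent and distributed as $\theta_{P_i}^2$.
\end{lemma}
\begin{proof}
Since $(2^{n-1}-1)a_n<1$, the expression inside $\E_\epsilon$ is a power series in $t$ with nonnegative coefficients, and it converges absolutely on $[-1,1]^n$. Averaging over $\epsilon$ keeps the monomials whose exponents are all even. This proves the first claim.

For the second, condition on $u_1,\dots,u_n$ using Fact~\ref{fact:mix}. Write $B(\tau|+)=2^{-n}(1+\sum_{S\ne\emptyset}b_S\tau_S)$, so that $|b_S|\le a$. Let $N_b$ and $D_b$ be $N$ and $D$ with $b_St_S$ in place of $t_S$. On input $\pm$, the output is $\epsilon$ with probability $2^{-n}(1+D_b\pm N_b)$. So $\theta=N_b/(1+D_b)$, and
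\[
y=\E_\epsilon\left[\frac{0.84\,N_b^2}{1+D_b}+\frac{0.16\,N_b^4}{(1+D_b)^3}\right].
\]
Each coefficient of this series is at most the corresponding coefficient of $a^2U$ in absolute value.
\end{proof}

Next we separate the variables. Define
\begin{align*}
h_2(x,w)&:=0.84x+0.018w+0.334x^2+0.31xw\,,\\
h_3(x,w)&:=0.84x+0.004w+0.26x^2+0.047xw+0.01w^2\\
&\qquad+0.649x^3+0.202x^2w+0.177xw^2+0.153w^3\,,\\
h_4(x,w)&:=0.84x+0.001w+0.089x^2+1.051x^3+0.262x^4\,.
\end{align*}

\begin{lemma}\label{lem:separate}
Let $u_1,\dots,u_n\in[0,1]$ be independent, with $x_i=\E u_i$ and $w_i=\E u_i^2$. Then $\E U\le\sum_ih_n(x_i,w_i)$.
\end{lemma}
\begin{proof}
Let
\[
f(m):=\frac{0.84\,m^2}{1-a_n(m-1)}+\frac{0.16\,a_n^2m^4}{(1-a_n(m-1))^3}\,,\qquad f(1+z)=\sum_jf_jz^j\,.
\]
When $t_1=1$, we have $N=1+D=\prod_{i\ge2}(1+t_i)$. Negating all of $t$ changes neither $N^2$ nor $D$, so
\begin{equation}\label{eq:face}
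U(1,u_2,\dots,u_n)=\E_\epsilon\,f\Big(\prod_{i\ge2}(1+t_i)\Big)\,.
\end{equation}

Suppose first that $n\le3$. Sort the monomials of $U$ by whether each exponent is $0$, $1$, or at least $2$. Let $c_{ijk}$ be the total coefficient of a class, where the index $2$ stands for ``at least $2$'', and $k=0$ if $n=2$. Expanding the definition of $U$ gives
\begin{gather*}
c_{100}=0.84\,,\qquad c_{110}=0.84\cdot2a_n+0.16\cdot6a_n^2\,,\\
c_{111}=0.84\,(1+6a_3+15a_3^2)+0.16\,a_3^2\,(24+108a_3)\,.
\end{gather*}
The other totals follow from~\eqref{eq:face}. In the table, $[\,\cdot\,]$ extracts a coefficient.
\[
\begin{array}{l|l|c|c}
\text{quantity}&\text{equation}&n=2&n=3\\\hline
U(1,0,0)&f(1)=c_{100}+c_{200}&0.857778&0.843265\\
{[u_2]}\,U(1,u_2,0)&f_2=c_{100}+c_{110}+c_{210}&1.682963&1.122732\\
U(1,1,0)&\frac12f(2)=2f(1)+c_{110}+2c_{210}+c_{220}&3&2.001481\\
{[u_2u_3]}\,U(1,u_2,u_3)&f_2+6f_3+6f_4=c_{110}+c_{111}+c_{211}&&2.406377\\
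{[u_3]}\,U(1,1,u_3)&f''(2)=2f_2-c_{100}+c_{111}+2c_{211}+c_{221}&&3.926914\\
U(1,1,1)&\frac14f(4)=\frac32f(2)-3f(1)+c_{111}+3c_{211}+3c_{221}+c_{222}&&7
\end{array}
\]
Solving and rounding up, we may replace the totals by these values:
\[
\begin{array}{c|cccccccc}
&c_{200}&c_{110}&c_{210}&c_{220}&c_{111}&c_{211}&c_{221}&c_{222}\\\hline
n=2&0.0178&0.6667&0.1763&0.2652\\
n=3&0.0033&0.2596&0.0232&0.0091&1.9459&0.2009&0.1738&0.4555
\end{array}
\]
Now use $\E u_i^j\le w_i$ for $j\ge2$. The monomials in exactly two given variables contribute at most a symmetric bilinear form in the two pairs $(x_i,w_i)$. This form is positive definite, since $c_{110}c_{220}>c_{210}^2$, so it is at most the average of its two diagonal values. For $n=3$, the monomials in all three variables contribute at most
\[
1.716\prod_ix_i+0.23\prod_i\big(x_i+\tfrac78w_i\big)+0.302\prod_iw_i\,,
\]
and each product is at most the average of the cubes of its factors. Collecting terms gives the bounds $h_2$ and $h_3$; for $h_2$ we also use $w^2\le xw$.

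For $n=4$, let $U_j$ be the value of $U$ when $j$ coordinates are $1$ and the rest are $0$. By~\eqref{eq:face}, $U_j=2^{1-j}f(2^{j-1})$ for $j\ge1$, so
\[
(U_0,\dots,U_4)\approx(0,\ 0.840178,\ 1.739505,\ 3.748941,\ 8.967206)\,.
\]
By inclusion--exclusion, the monomials in exactly $2$, $3$, or $4$ given variables have total coefficient at most $0.0592$, $1.051$, or $1.048$, respectively. For these, use $\E u_i^j\le x_i$ and the AM--GM inequality. The monomials in $u_i$ alone contribute $0.84x_i+0.16a_4^2w_i$. This gives $h_4$.
\end{proof}

What remains is an inequality in two real variables. Let $\kappa:=na_n^2$, which is $\frac29$, $\frac3{49}$, $\frac1{225}$ for $n=2,3,4$.

\begin{lemma}\label{lem:heart}
Let $n\in\{2,3,4\}$, $x\in[0,1]$, $x^2\le w\le x$, and $y=0.84x+0.16w$. Then
\[
\frac1\kappa L\big(\kappa\,h_n(x,w)\big)\le L(y)-\frac{y^2}{1000}\,.
\]
\end{lemma}
\begin{proof}
We may assume $y<1$. Let $R(y):=(1-(1-y)^\kappa)/\kappa$. The map $s\mapsto(1-e^{-\kappa s})/\kappa$ is increasing and $1$-Lipschitz on $[0,\infty)$. It inverts $h\mapsto L(\kappa h)/\kappa$ and sends $L(y)$ to $R(y)$. So the lemma follows from
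\begin{equation}\label{eq:goal}
R(y)-\frac{y^2}{1000}-h_n(x,w)\ge0\,.
\end{equation}
The series $R(y)=y+\frac{1-\kappa}2y^2+\frac{(1-\kappa)(2-\kappa)}6y^3+\cdots$ has positive coefficients. We will use it together with $y^2\ge0.7056x^2+0.2688xw$ and $y^3\ge0.5927x^3$. There are four cases.

\begin{itemize}
\item Suppose $n=2$. Then $R(y)-y^2/1000\ge y+0.387y^2+0.23y^3$, so the left side of~\eqref{eq:goal} is at least
\[
0.142w-0.206xw-0.061x^2+0.136x^3\,.
\]
This is affine in $w$. At $w=x^2$ it equals $x^2(0.081-0.07x)\ge0$. At $w=x$ it equals $x(0.142-0.267x+0.136x^2)$, and this quadratic has negative discriminant.

\item Suppose $n=3$ and $x\le\frac13$. Then $R(y)-y^2/1000\ge y+0.468y^2+0.303y^3$. Using $w\le x$, the left side of~\eqref{eq:goal} is at least
\[
w\,(0.156+0.068x-0.532x^2)+0.07x^2-0.47x^3\,.
\]
The factor next to $w$ exceeds $0.09$, and $w\ge x^2$. So this is at least $x^2(0.16-0.47x)\ge0$.

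\item Suppose $n=3$ and $x\ge\frac13$, so that $y\ge0.28$. Put $z:=x-w\in[0,\frac14]$, and substitute $x=y+0.16z$ and $w=y-0.84z$. The coefficient of $z^3$ is negative, and rounding up the others gives
\[
h_3\le0.844y+0.317y^2+1.181y^3+z\,(0.132+0.035y-0.448y^2)+z^2(0.008+0.402y)\,.
\]
This bound is convex in $z$. Evaluating at $z=0$ and $z=\frac14$, we get $h_3\le\max(p_0,p_1)$, where
\[
p_0:=0.844y+0.317y^2+1.181y^3\,,\qquad p_1:=0.0335+0.878y+0.205y^2+1.181y^3\,.
\]
It suffices to show that $G_j:=R-p_j$ exceeds $0.001$ on $[0.28,1)$ for $j=0,1$. We need only three points (values are rounded):
\[
\begin{array}{c|c|lll}
y&(1-y)^{3/49}\\\hline
0.28&0.980088&G_1=0.0039&&G_1''=-0.62\\
0.625&0.941717&G_1=0.0013&G_1'=-0.0070&G_1''=1.45\\
0.7&0.928939&G_0=0.0095&G_0'=0.0726
\end{array}
\]
The function $G_1''$ is convex. So it has a zero $y_*\in(0.28,0.625)$, is negative on $[0.28,y_*)$, and is increasing on $[y_*,1)$. On $[0.625,1)$ we have $G_1''\ge1$, so $G_1\ge0.0012-0.008^2/2>0.001$. On $[y_*,0.625]$, $G_1$ is convex with $G_1'(0.625)<0$, so $G_1\ge G_1(0.625)$. On $[0.28,y_*]$, $G_1$ is concave, so its minimum is at an endpoint. Thus $G_1>0.001$ throughout.

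For $y\le0.7$ we have $G_0-G_1=0.0335+0.034y-0.112y^2>0$. For $y\ge0.7$ we have $G_0''=G_1''-0.224>0$, so $G_0\ge G_0(0.7)>0.001$.

\item Suppose $n=4$. Here we prove the lemma directly. Since $h_4\le2.243x$, and $L(s)\le s+0.51s^2$ on $[0,0.01]$, we have $L(\kappa h_4)/\kappa\le h_4+0.012x^2$. Since $L'\ge1$,
\[
L(y)\ge-\ln\big((1-x)(1+0.16x)\big)+0.16(w-x^2)\ge0.84x+\sum_{j=2}^7\frac{x^j}j+0.001(w-x^2)\,.
\]
As $y\le x$, these bounds give
\[
L(y)-\frac{y^2}{1000}-\frac{L(\kappa h_4)}\kappa\ge x^2\Big(0.397-0.73x+\frac{x^3}5+\frac{x^4}6+\frac{x^5}7\Big)\,.
\]
The last three terms form a convex function, whose tangent at $x=0.72$ lies above $0.75x-0.395$ on $[0,1]$. So the right side is nonnegative.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $x_i,w_i,y_i$ be the moments of $P_i$ from Fact~\ref{fact:moments}. Write $H_i:=h_n(x_i,w_i)$ and $\Phi_i:=\Phi(P_i)=L(y_i)$. The values of $h_n(1,1)$ for $n=2,3,4$ are $1.502$, $2.342$, and $2.243$. So in each case $\kappa H_i<1$ and $L(\kappa H_i)/\kappa\le3$.

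The function $L$ is increasing and convex, with $L(0)=0$. By Lemmas~\ref{lem:major} and~\ref{lem:separate},
\[
\Phi\big((P_1\times\dots\times P_n)\circ B\big)\le L\Big(\frac{a^2}{a_n^2}\cdot\frac1n\sum_i\kappa H_i\Big)\le a^2\sum_i\frac{L(\kappa H_i)}\kappa\,.
\]
If $\Phi_i\ge4$, then $L(\kappa H_i)/\kappa\le3\le\Phi_i/(1+\delta\Phi_i)$. If $\Phi_i\le4$, then $y_i=1-e^{-\Phi_i}\ge\Phi_i/5$, and Lemma~\ref{lem:heart} gives $L(\kappa H_i)/\kappa\le\Phi_i-\delta\Phi_i^2\le\Phi_i/(1+\delta\Phi_i)$.
\end{proof}

\begin{thebibliography}{EKPS00}
\bibitem[EKPS00]{EKPS00} W.~Evans, C.~Kenyon, Y.~Peres, and L.~J. Schulman. Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.}, 10(2):410--433, 2000.
\bibitem[GP23]{GP23} Y.~Gu and Y.~Polyanskiy. Weak recovery threshold for the hypergraph stochastic block model. In \emph{COLT}, 2023. arXiv:2303.14689.
\bibitem[GP24]{GP24} Y.~Gu and A.~Pandey. Community detection in the hypergraph stochastic block model and reconstruction on hypertrees. In \emph{COLT}, 2024. arXiv:2402.06856.
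\bibitem[Gu26]{Gu26} Y.~Gu. Exact reconstruction thresholds on hypertrees over a symmetric binary alphabet, 2026. arXiv:2606.21699.
\bibitem[Lyo90]{Lyo90} R.~Lyons. Random walks and percolation on trees. \emph{Ann. Probab.}, 18(3):931--958, 1990.
\bibitem[Mar23]{Mar23} K.~Marwaha. A useful inequality of inverse hyperbolic tangent. arXiv preprint, May 2023.
\bibitem[PP10]{PP10} R.~Pemantle and Y.~Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.}, 38(1):184--206, 2010.
\end{thebibliography}

\end{document}
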